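# Capacity of Signed Random Offset Block Embedding Arrays: π Bits per Nat and an Exponential Online Advantage over Feature Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

A Random Offset Block Embedding array (ROBE) reads the embedding of each token from a randomly placed window of one small shared array. We determine how much such an array can store when its offsets and signs are fully random. Give each token a target distribution on $\{\pm1\}^D$, and let $R$ be the sum of their Kullback–Leibler divergences from uniform. An array of $m\ge(\pi+\varepsilon)R$ bits, with $1\ll D\ll m$, can be written in one sweep so that almost every token reads a sample from its own target. The sample is exact if the conditional biases of the target are at most a small constant times $1/\sqrt{\ln D}$. Otherwise it has $O(\sqrt{\ln D})$ wrong coordinates per nat on average. Given the conditional biases, the sweep takes linear time. The constant $\pi$ is optimal, and wider cells lower it towards the Shannon limit $1/\ln 2$.

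Two consequences follow. First, with a majority read-out and bounded dependence between fields, the memory needed to approach a given value of any bounded loss is governed by the log-volume of the tables that attain it. Second, blocks improve what can be computed. To store one number per token with accuracy $\kappa$, the sweep uses $O(\log(1/\kappa))$ bits per token, while every online encoder for feature hashing needs $\Omega(1/\kappa^2)$. The results concern capacity and encoding, not training by gradient descent.

## 1 Introduction

Embedding tables hold nearly all the parameters of a recommendation model. Desai, Chou and Shrivastava [1] replaced them with ROBE and reported unchanged accuracy at $1000\times$ compression. Their work raises two questions. How much can such an array hold? And does hashing whole blocks, a choice motivated by the cache, give a substantial advantage in quality over hashing single coordinates?

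**Variance does not measure capacity.** The analysis in [1] sums a fixed table into the array and computes the noise caused by collisions. A learned array is chosen after the hash functions are known, so it can cancel this noise. Moreover, blocking removes only the variance terms that come from pairs inside one block, and these are a vanishing fraction of all pairs.

**The natural unit of cost is information.** A network rarely needs one exact vector for a token. It needs any vector from an acceptable set, which may be small for a frequent token and nearly everything for a rare one. We describe this requirement by a distribution $Q_x$, and charge token $x$ the divergence $r_x$ of $Q_x$ from uniform. Let $R=\sum_x r_x$.

**What do we prove?** All statements assume fully random offsets and signs.

**(1) The cost is $\pi$ bits per nat.** For $1\ll D\ll m$, an array of $(\pi+\varepsilon)R$ bits serves almost every token. It does so exactly for targets with small conditional biases, and up to a few flipped coordinates for all others (Theorem 1). There is no index and no overhead per token, and a lookup does not know $r_x$. No smaller constant works for all targets (Theorem 2).

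**(2) Wider cells approach the Shannon limit.** If a cell may choose among $q$ sign masks, the cost tends to $1/\ln2$ bits per nat as $q$ grows. A lookup is still one contiguous read.

**(3) Memory is governed by the volume of good tables.** Suppose a fraction $e^{-R_0}$ of all sign tables attains some value of a bounded loss. Then ROBE with a majority read-out nearly attains it with about $\pi R_0$ bits, plus a term that measures dependence between fields. Every sign-symmetric scheme needs about $R_0/\ln 2$ bits to attain it (Theorem 4).

**(4) Blocks give an exponential advantage to online encoders.** For storing numbers with accuracy $\kappa$, feature hashing needs $\Omega(1/\kappa^2)$ bits per token with any online encoder. ROBE needs $O(\log(1/\kappa))$ (Theorem 5, for $(\ln N)^4\le D=o(N)$ with $N$ tokens).

**Our approach:** We write the array from left to right. Each token that reads the current cell asks for a small bias in its next coordinate. One bit can grant all these requests *exactly* if their squares sum to slightly less than $2/\pi$. Because offsets are random, the readers of a cell are at all stages of their windows, so this sum concentrates near a mean of at most $2R/m$. Comparing the two numbers gives $m=\pi R$.

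**Caveat:** The sweep is given the targets, and we do not show that gradient descent finds an equally good array. We use the random signs that [1] includes in its analysis but omits in its experiments. We do not count storage for the hash functions. The lower-order constants are not optimized, and we make no numerical claim about the Criteo benchmarks.

## 2 Related Work

### 2.1 Parameter sharing

**(1) Variance bounds:** Feature hashing [2] and HashedNet [3] map coordinates to cells independently. The analysis in [1] shows that blocks do not increase the variance of inner products in the way one might fear, and identifies the terms they remove.

**(2) Approximating a given table:** Desai and Shrivastava [4] use Johnson–Lindenstrauss transforms to approximate a whole table. Their memory bound is proportional to $\varepsilon^{-2}$ and to the squared top singular value of the table, which is at least $N$ for a sign table with $N$ rows. Our bound depends on the information required of the rows.

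### 2.2 Storing constraints and samples

**(1) Retrieval and spatial coupling:** The closest construction is that of Dietzfelbinger and Walzer [5]. They store one linear equation over a finite field per key in a random window, and solve the system by Gaussian elimination. Our targets need no algebraic structure. That band structure helps algorithms is the principle of spatial coupling [6], which has been applied to hashing [7] and to lossy compression [8].

**(2) Channel simulation:** Communicating a sample at a cost close to its divergence goes back to [9], and was used to compress networks in [10]. See [11] for a survey. Those codes are designed for the purpose. Here the decoder is fixed to be a ROBE lookup, and many samples share each stored bit.

**(3) Binary perceptrons:** The task in Section 4.3 is a version of the symmetric binary perceptron [12]. For dense matrices, solutions exist with $O(\log(1/\kappa))$ variables per constraint, but online algorithms need $\Theta(1/\kappa^2)$ [13, 15] and stable algorithms need nearly as many [14]. Our statements about feature hashing adapt those arguments. The new part is that random offsets remove the gap up to a constant factor.

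**(4) Techniques:** The constant $\sqrt{2/\pi}$ for majority voting is familiar from random access codes [16]. Complex products like the one in our voting rule are a classical device in central limit theorems [17]. We also use a sequential coupling in the manner of Marton [18], and the pinning argument of [19, 20].

## 3 Writing a ROBE Array in One Sweep

### 3.1 ROBE-$D$ with one-bit cells

There are $N$ tokens and an array $\mathcal M$ of $m\ge D$ cells. Offsets $h(x)\in\{0,\dots,m-1\}$ and signs $g(x,j)$ are uniform and independent. The embedding of $x$ is
$$\mathbf E(x)[j]=g(x,j)\,\mathcal M[(h(x)+j)\bmod m],\qquad 0\le j<D .$$
We restrict the cells to $\pm1$, so whatever we achieve is also achievable with real cells. In **ROBE-1**, or feature hashing, each pair $(x,j)$ has its own independent uniform address.

A window *wraps* if $h(x)+D>m$. The **unrolled** array has $m+D-1$ cells and omits the reduction modulo $m$, so no window wraps.

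**Wider cells:** More generally, let a cell hold one of the $2q$ states $\mathcal S=\{\pm e_1,\dots,\pm e_q\}\subset\mathbb R^q$. Let $g(x,j)$ be uniform in $\{\pm1\}^q$, and read the product above as an inner product. The case $q=1$ is ROBE. For a standard Gaussian vector $\xi\in\mathbb R^q$, put
$$\mu_q=\mathbb E\max_l|\xi_l|,\qquad c_q=2/\mu_q^2 .$$
Then $c_1=\pi$. A cell takes $\log_2(2q)$ bits. Since $\mu_q^2\sim2\ln q$, we have $c_q\log_2(2q)\to1/\ln2$.

### 3.2 Targets

A target $Q_x$ is any distribution on $\{\pm1\}^D$. Its cost and its conditional biases are
$$r_x=\mathrm{KL}(Q_x\,\|\,\text{uniform}),\qquad b_{x,j}(\theta_{<j})=\mathbb E_{Q_x}[\theta_j\mid\theta_{<j}] .$$
For example, the uniform distribution on a set of density $e^{-r}$ costs $r$ nats. The chain rule and Pinsker's inequality give
$$\sum_j\mathbb E_{Q_x}\,b_{x,j}^2\le2r_x. \tag{1}$$
We call $Q_x$ **$\eta$-smooth** if $|b_{x,j}|\le\eta$ always. This holds whenever flipping one coordinate changes the probability of a string by a factor of at most $e^{2\eta}$. We write $d$ for Hamming distance.

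### 3.3 An exact vote

**Lemma 1.** *Fix $q$ and $0<v<\mu_q^2$. There is $\eta_0\in(0,1/2]$ with the following property. Suppose $|\beta_1|,\dots,|\beta_k|\le\eta_0$ and $\sum_x\beta_x^2\le v$. Given independent uniform $g_1,\dots,g_k\in\{\pm1\}^q$, one can draw a state $u\in\mathcal S$, using $O_{q,v}(k+1)$ arithmetic operations, such that*
$$\mathbb E\langle u,g_x\rangle=\beta_x\quad\text{for every }x .$$
*The expectation is over both the masks and the draw.*

### 3.4 The sweep

The sweep has two parameters, a load limit $v$ and a clipping level $\eta\le\eta_0$. Alongside the array it builds a *reference sample* $\Theta(x)$ for each token. Tokens whose windows wrap take no part, and their reference samples are drawn independently from their targets.

For $t=0,1,2,\dots$, do the following.

1. **Collect requests.** The *readers* of cell $t$ are the non-wrapping tokens with $0\le j=t-h(x)<D$. For each reader let $b_x=b_{x,j}(\Theta(x)_{<j})$, and let $\beta_x$ be $b_x$ clipped to $[-\eta,\eta]$. The *load* is $V_t=\sum_x\beta_x^2$.
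2. **Vote.** If $V_t\le v$, draw $\mathcal M[t]$ by Lemma 1 and put $\sigma_x=\mathbf E(x)[j]$. Otherwise the cell is *overloaded*. In that case set $\mathcal M[t]=e_1$ and draw independent signs $\sigma_x$ with means $\beta_x$.
3. **Extend the references.** Independently for each reader, set $\Theta(x)[j]=\operatorname{sign}(b_x)$ with probability $(|b_x|-|\beta_x|)/(1-|\beta_x|)$. Otherwise set $\Theta(x)[j]=\sigma_x$.

A token is **served** if its window does not wrap and contains no overloaded cell. Only $\mathcal M$ is kept.

## 4 Theoretical Results

We give three analyses: the capacity of the array, its effect on the loss of a model, and a comparison with feature hashing. All proofs are in the Appendix.

### 4.1 Capacity: $\pi$ bits per nat

**Theorem 1.** *Fix $q\ge1$ and $\varepsilon\in(0,1]$. There are $v,\eta_0,c>0$, depending only on $q$ and $\varepsilon$, such that the following holds for all targets, all $0<\eta\le\eta_0$, and all*
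$$m\ge\max\{D,\ (1+\varepsilon)c_qR\}.$$
*The sweep uses $O_{q,\varepsilon}(ND+m)$ arithmetic operations and at most $ND$ evaluations of conditional biases. Moreover:*

1. *Given the offsets, $\Theta(x)$ has law $Q_x$, and tokens with pairwise disjoint windows have independent reference samples.*
2. *Each token is served with probability at least $1-D/m-2De^{-c/\eta^2}$. In the unrolled array, all tokens are served simultaneously with probability at least $1-4me^{-c/\eta^2}$.*
3. *If $Q_x$ is $\eta$-smooth, then $\mathbf E(x)=\Theta(x)$ whenever $x$ is served. For an arbitrary target,*
$$\mathbb E\big[d(\mathbf E(x),\Theta(x))\,\mathbf 1\{x\text{ served}\}\big]\le \frac{r_x}{4\eta}.$$

For $D\ge2$, the choice $\eta=\min\{\eta_0,\sqrt{c/(2\ln D)}\}$ gives
$$\Pr(x\text{ not served})\le\frac Dm+\frac2D,\qquad \mathbb E\big[d(\mathbf E(x),\Theta(x))\,\mathbf 1\{x\text{ served}\}\big]\le C_{q,\varepsilon}\,r_x\sqrt{\ln D}. \tag{2}$$

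Some wrong coordinates are unavoidable for general targets. If $q=1$, $m=O(N)$, and every target fixes its first coordinate, then a constant fraction of tokens conflict directly.

**Theorem 2.** *Fix $q$ and $\varepsilon\in(0,1)$, and let $D$ be large enough. Let every $Q_x$ have independent coordinates of mean $D^{-1/2}$, and suppose $m\le(1-\varepsilon)c_qR$. Take any assignment of coordinates to cells that is independent of the masks. For every way of choosing the array, and every coupling with samples $\Theta(x)\sim Q_x$,*
$$\frac1N\sum_x\mathbb E\,d(\mathbf E(x),\Theta(x))\ge\frac{\varepsilon\sqrt D}{8}.$$

These targets are $D^{-1/2}$-smooth. With $m\ge(1+\varepsilon)c_qR$, Theorem 1 makes the same average tend to zero as $D\to\infty$ and $N/D^2\to\infty$. So $c_q$ is the exact threshold, and no other block size improves it.

**Intuition:** By (1), a token of cost $r_x$ requests a total squared bias of at most $2r_x$. Its random offset spreads this evenly over the $m$ cells, however unevenly it lies within the window. A cell can supply squared bias $\mu_q^2$. The difficulty is that readers of the same cells are dependent, so concentration of the load needs its own argument.

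### 4.2 Model quality: memory is governed by volume

A data sample $z$ contains tokens $x_1,\dots,x_F$, one from each of $F$ disjoint vocabularies, together with any other features and labels. Let $\ell(z;\theta_{x_1},\dots,\theta_{x_F})\in[0,1]$ be any loss, with the downstream network included in $\ell$. The loss of a table $\theta\in\{\pm1\}^{N\times D}$ is $L(\theta)=\mathbb E_z\,\ell$.

**Corollary 3.** *Suppose that flipping one embedding coordinate changes $\ell$ by at most $\Lambda/\sqrt D$. Let $\bar r=\mathbb E_z\sum_f r_{x_f}$. Under the hypotheses of Theorem 1, with $\eta$ chosen as in (2),*
$$\mathbb E\,L(\mathbf E)\le\mathbb E_{\theta\sim\otimes_xQ_x}L(\theta)+\frac{2F^2D}{m}+\frac{2F}{D}+C_{q,\varepsilon}\,\Lambda\bar r\sqrt{\frac{\ln D}{D}} .$$

The next theorem needs neither a Lipschitz condition nor given targets. It uses a **majority read-out** of odd width $T$. A token reads one window of length $TD$, and takes the majority of each consecutive group of $T$ signs.

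Let $P$ be the law of $(x_1,\dots,x_F)$, with marginals $p_f$. We measure dependence between fields by
$$K=\sum_{x_1,\dots,x_F}\frac{P(x_1,\dots,x_F)^2}{\prod_fp_f(x_f)}\ \ge1 .$$
Independent fields have $K=1$, whatever the token frequencies. A randomized decoder is **sign-symmetric** if every fixed memory content decodes to a uniformly random table. All the ROBE variants above have this property.

**Theorem 4.** *Fix $q,D,F$ and $\varepsilon\in(0,1]$. There are an odd $T$ and a constant $C$, depending only on these, such that the following holds for every $N$, data distribution, loss and level $\ell_0$. Suppose a fraction $e^{-R_0}>0$ of all sign tables satisfies $L(\theta)\le\ell_0$.*

1. *If $m\ge(1+\varepsilon)c_qR_0+CK$, the array can be chosen so that its majority read-out has expected loss at most $\ell_0+\varepsilon$.*
2. *For a sign-symmetric decoder with $B$ bits, the probability that some memory content has loss at most $\ell_0$ is at most $2^Be^{-R_0}$.*

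Part 1 asserts existence, since the targets in its proof may be hard to compute. Up to the slack $\varepsilon$ and the term $CK$, one-bit ROBE is within a factor $\pi\ln2\approx2.18$ of every sign-symmetric scheme. The factor tends to $1$ as $q$ grows.

**Intuition:** A table compresses well when a random table has a relatively good chance of working. Revealing a few rows of a random good table makes the rows seen by a typical sample almost independent. Their marginals can then be used as targets.

### 4.3 Encoding: ROBE-$D$ beats feature hashing exponentially

Let $q=1$. Each token has an integer $y_x$ with $|y_x|\le\sqrt D$. The token is *satisfied* if
$$\Big|\sum_j\mathbf E(x)[j]-y_x\Big|\le\kappa\sqrt D .$$
In other words, a fixed linear read-out returns $y_x/\sqrt D$ with accuracy $\kappa$.

An encoder is **online** if it sees all addresses and all $y_x$, fixes an order of the cells, and then writes each cell without seeing the signs attached to later cells. Its running time is unrestricted. The sweep is online.

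A deterministic encoder for ROBE-1 is **stable** if resampling the address and sign of one coordinate changes $\Delta$ cells, where $\mathbb E\Delta^2=o(m^2/(ND))$ uniformly over coordinates.

**Theorem 5.** *There is an absolute constant $c'>0$ such that the following holds. Fix $0<\kappa\le2^{-10}$, and let $N\to\infty$ with $(\ln N)^4\le D=o(N)$.*

1. *In ROBE-$D$ with $m=\lceil\pi N\ln(5/\kappa)\rceil$, the sweep runs in $O_\kappa(ND)$ operations. With probability $1-o(1)$ it satisfies every non-wrapping token, and in the unrolled array it satisfies every token.*
2. *In ROBE-1 with $m\le c'N/\kappa^2$, an online encoder satisfies at least half of the tokens with probability $o(1)$.*
3. *The conclusion of part 2 also holds for stable encoders when $m\le c'N/(\kappa^2\ln(1/\kappa))$.*
4. *In ROBE-1 with all $y_x=0$ and $m\ge8N\ln(2/\kappa)$, an array satisfying every token exists with probability at least $1/4$ for large $N$. In either scheme, with at most $N\log_2(1/\kappa)$ cells, such an array exists with probability $o(1)$.*

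Part 4 shows that the obstacle in feature hashing is computational. It also shows that, as $\kappa\to0$, the sweep is within a factor $\pi\ln2+o(1)$ of exhaustive search.

**Intuition:** Steering a random walk into a narrow interval takes squared bias about $1/(D-j)$ at step $j$, levelling off near $1/(\kappa^2D)$. In feature hashing, all tokens reach their last coordinates together, so the array must be sized for this peak. With random offsets they finish at different times, so only the average matters. The average is of order $\ln(1/\kappa)/D$.

## 5 Comparison with Baselines

The table summarizes Theorem 5.

| Scheme | Encoder | Bits per token for accuracy $\kappa$ |
|---|---|---|
| ROBE-1 or ROBE-$D$ | any | at least $\log_2(1/\kappa)$ |
| ROBE-1 | exhaustive search, all $y_x=0$ | $O(\log(1/\kappa))$ |
| ROBE-1 | online | $\Omega(1/\kappa^2)$ |
| ROBE-1 | stable | $\Omega\big(1/(\kappa^2\log(1/\kappa))\big)$ |
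| **ROBE-$D$** | **sweep (online, linear time)** | $\pi\ln(5/\kappa)+o(1)$ |

## 6 Conclusion

With fully random offsets and signs, a one-bit ROBE array stores per-token targets at $\pi$ bits per nat, and this constant is sharp. Contiguous windows also act as spatial coupling, which lets a single pass reach this rate where online encoders for feature hashing cannot. It remains open whether gradient training gains from the same effect, and what the capacity is without signs.

## References

[1] A. Desai, L. Chou, A. Shrivastava. Random Offset Block Embedding Array (ROBE) for CriteoTB benchmark MLPerf DLRM model. arXiv:2108.02191.

[2] K. Weinberger, A. Dasgupta, J. Langford, A. Smola, J. Attenberg. Feature hashing for large scale multitask learning. ICML 2009.

[3] W. Chen, J. Wilson, S. Tyree, K. Weinberger, Y. Chen. Compressing neural networks with the hashing trick. ICML 2015.

[4] A. Desai, A. Shrivastava. The trade-offs of model size in large recommendation models. arXiv:2207.10731.

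[5] M. Dietzfelbinger, S. Walzer. Efficient Gauss elimination for near-quadratic matrices with one short random block per row, with applications. ESA 2019.

[6] S. Kudekar, T. Richardson, R. Urbanke. Threshold saturation via spatial coupling. IEEE Trans. Inf. Theory, 2011.

[7] S. Walzer. Peeling close to the orientability threshold: spatial coupling in hashing-based data structures. SODA 2021.

[8] V. Aref, N. Macris, M. Vuffray. Approaching the rate-distortion limit with spatial coupling, belief propagation, and decimation. IEEE Trans. Inf. Theory, 2015.

[9] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory, 2010.

[10] M. Havasi, R. Peharz, J. M. Hernández-Lobato. Minimal random code learning. ICLR 2019.

[11] G. Flamich, D. Gündüz. Data compression with stochastic codes. arXiv:2602.07635.

[12] B. Aubin, W. Perkins, L. Zdeborová. Storage capacity in symmetric binary perceptrons. arXiv:1901.00314.

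[13] N. Bansal, J. Spencer. On-line balancing of random inputs. Random Structures & Algorithms, 2020.

[14] D. Gamarnik, E. Kızıldağ, W. Perkins, C. Xu. Algorithms and barriers in the symmetric binary perceptron model. arXiv:2203.15667.

[15] D. Gamarnik, E. Kızıldağ, W. Perkins, C. Xu. Geometric barriers for stable and online algorithms for discrepancy minimization. arXiv:2302.06485.

[16] A. Ambainis, D. Leung, L. Mančinska, M. Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937.

[17] D. McLeish. Dependent central limit theorems and invariance principles. Ann. Probab., 1974.

[18] K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory, 1986.

[19] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecomm., 2008.

[20] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

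[21] B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. FOCS 2022.

## 7 Appendix

### 7.1 The exact vote: proof of Lemma 1

**A rule for Gaussian input.** For nonnegative functions $(f_u)_{u\in\mathcal S}$ on $\mathbb R^q$ that sum to $1$, define the gain
$$\mu=\sum_u\mathbb E[\langle u,\xi\rangle f_u(\xi)].$$
If $f_u(y)$ indicates that $u$ maximizes $\langle u,y\rangle$, with ties broken in a fixed way, the gain is $\mu_q$.

Modify these indicators in three steps. Restrict them to a large cube and extend periodically. Replace them by Fejér means of high order. Finally, mix in a small multiple of the constant $1/(2q)$. Each step preserves nonnegativity and the sum, and can be made to change the gain arbitrarily little. We obtain real trigonometric polynomials
$$f_u(y)=\sum_sc_{u,s}e^{\mathrm i\langle s,y\rangle},\qquad \min_{u,y} f_u(y)>0,\qquad\sum_uf_u=1,$$
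with gain $\mu\ge\sqrt v$. They depend only on $q$ and $v$.

**The rule for signs.** Put $a_x=\beta_x/\mu$ and $A=\sum_xa_x^2\le1$. Draw $u$ with probability
$$p(u\mid g)=\sum_sc_{u,s}\,e^{-|s|^2/2}\prod_{x=1}^k\prod_{l=1}^q\big(1+\mathrm i\,s_la_xg_x[l]\big). \tag{3}$$
This takes $O_{q,v}(k+1)$ operations. The numbers (3) are real because $c_{u,-s}=\overline{c_{u,s}}$. They sum to $1$ because $\sum_uc_{u,s}=\mathbf 1\{s=0\}$.

**Nonnegativity.** For real $z$, let $\psi(z)=(1+\mathrm iz)e^{-\mathrm iz-z^2/2}$. Then $|\psi|\le1$ and $\psi'(z)=-\mathrm iz^2e^{-\mathrm iz-z^2/2}$, so $|\psi(z)-1|\le|z|^3/3$. With $W=\sum_xa_xg_x$,
$$p(u\mid g)=\sum_sc_{u,s}\,e^{\mathrm i\langle s,W\rangle-(1-A)|s|^2/2}\prod_{x,l}\psi(s_la_xg_x[l]).$$
The last product differs from $1$ by at most
$$\tfrac13\sum_{x,l}|s_la_x|^3\le\frac{\|s\|_3^3\,\eta_0}{3\mu}.$$
If it is replaced by $1$, the sum becomes $\mathbb E_\xi f_u(W+\sqrt{1-A}\,\xi)\ge\min f_u>0$. There are finitely many frequencies $s$, so $p(u\mid g)\ge0$ once $\eta_0$ is small enough.

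**Exact means.** The product in (3) is multilinear in independent signs. Hence
$$\mathbb E\big[g_x[l]\,p(u\mid g)\big]=a_x\sum_sc_{u,s}\,\mathrm is_l\,e^{-|s|^2/2}=a_x\,\mathbb E\,\partial_lf_u(\xi)=a_x\,\mathbb E[\xi_lf_u(\xi)].$$
Multiplying by $u[l]$ and summing over $u$ and $l$ gives $\mathbb E\langle u,g_x\rangle=a_x\mu=\beta_x$. ∎

### 7.2 Analysis 1: capacity

#### Proof of Theorem 1

Put $v_0=\mu_q^2/(1+\varepsilon)$ and $v=\mu_q^2/(1+\varepsilon/2)$. Then $2R/m\le v_0<v$. Take $\eta_0$ from Lemma 1. The operation count follows from that lemma.

**Step 1: the reference samples.** Let $\mathcal F_t$ be generated by all offsets and by all masks and coins used before cell $t$. The masks of the readers at cell $t$ are independent of $\mathcal F_t$. So $\mathbb E[\sigma_x\mid\mathcal F_t]=\beta_x$, whether or not the cell is overloaded. The rule for extending the references then gives
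$$\mathbb E\big[\Theta(x)[j]\mid\mathcal F_t\big]=b_x,\qquad \Pr\big(\Theta(x)[j]\ne\sigma_x\mid\mathcal F_t\big)=\frac{(|b_x|-\eta)_+}{2}\le\frac{b_x^2}{8\eta}. \tag{4}$$

Thus $\Theta(x)$ follows the transition probabilities of $Q_x$ with respect to the whole filtration. In particular it has law $Q_x$ given $\mathcal F_{h(x)}$, which determines the reference samples of all non-wrapping windows that end earlier. This proves part 1.

For a served token, every $\sigma_x$ equals the corresponding coordinate of $\mathbf E(x)$. Summing (4) over $j$ and using (1) proves part 3.

**Step 2: each cell is subgaussian.** There is $C_0=C_0(q)\ge1$ such that, at every cell $s$ and for every $\mathcal F_s$-measurable vector $\alpha$,
$$\mathbb E\big[e^{\langle\alpha,\sigma-\beta\rangle}\mid\mathcal F_s\big]\le e^{C_0|\alpha|^2}. \tag{5}$$
For an overloaded cell this is Hoeffding's lemma. For any other cell, take $|\alpha|=1$ and write $g_x$ for the masks of its readers. Whichever state is chosen,
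$$|\langle\alpha,\sigma\rangle|\le\max_l\Big|\sum_x\alpha_xg_x[l]\Big|,\qquad|\langle\alpha,\beta\rangle|\le\mu_q .$$
So $X=\langle\alpha,\sigma-\beta\rangle$ is centered and satisfies $\Pr(|X|\ge\mu_q+z)\le2qe^{-z^2/2}$. A centered variable with this tail satisfies $\mathbb Ee^{aX}\le e^{C_0a^2}$ for all real $a$. This gives (5).

**Step 3: a supermartingale for the load.** Choose $\zeta\in(0,1/2]$ with $(1+\zeta)^2v_0<v$. Put
$$\lambda=\zeta/\eta^2,\qquad\gamma=1/(16C_0).$$
Fix a cell $t$. For each of its readers, let $Y_x\in[0,\eta^2]$ be the squared clipped request at $t$, so that $V_t=\sum_xY_x$. For $s\le t$ define
$$w_x(s)=\mathbb E[e^{\lambda Y_x}\mid\mathcal F_s]\in[1,e^\zeta].$$
By Step 1, given the offsets, $w_x(s)$ depends only on the part of $\Theta(x)$ built before cell $s$. We claim that $\prod_xw_x(s)^\gamma$ is a supermartingale.

Fix $s<t$, condition on $\mathcal F_s$, and let $\rho_x=w_x(s+1)/w_x(s)\in(0,2)$. If $x$ does not read $s$, then $\rho_x=1$. Otherwise $\rho_x$ has mean $1$ and depends only on the new coordinate of $\Theta(x)$.

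Given the vector $\sigma$ at cell $s$, the ratios $\rho_x$ are independent. Each $\mathbb E[\rho_x\mid\sigma]$ is a function of $\sigma_x$ with mean $1$. It therefore equals $1+\alpha_x(\sigma_x-\beta_x)$ for some $\mathcal F_s$-measurable $\alpha_x$, and it lies in $(0,2)$. Set $\alpha_x=0$ for all other readers of $s$.

Now use Jensen's inequality, the bound $\ln(1+z)\le z-z^2/4$ for $|z|<1$, and $|\sigma_x-\beta_x|\ge1/2$:
$$\mathbb E\Big[\prod_x\rho_x^\gamma\,\Big|\,\sigma\Big]\le\prod_x\big(1+\alpha_x(\sigma_x-\beta_x)\big)^\gamma\le\exp\Big(\gamma\langle\alpha,\sigma-\beta\rangle-\frac{\gamma|\alpha|^2}{16}\Big).$$
By (5), the right side has expectation at most $\exp\big((C_0\gamma^2-\gamma/16)|\alpha|^2\big)=1$. This proves the claim.

Let $\bar Y_x=\mathbb E[Y_x\mid h]$, with $\bar Y_x=0$ for non-readers. Since $e^z\le1+(1+\zeta)z$ on $[0,\zeta]$, the claim gives
$$\mathbb E[e^{\gamma\lambda V_t}\mid h]\le\prod_xw_x(0)^\gamma\le\exp\Big(\gamma\lambda(1+\zeta)\sum_x\bar Y_x\Big). \tag{6}$$

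**Step 4: averaging over the offsets.** By Step 1, $\bar Y_x$ depends only on $h(x)$, so these variables are independent. Each coordinate of $x$ lands on cell $t$ with probability at most $1/m$. Hence (1) gives $\mathbb E\bar Y_x\le2r_x/m$. Also $0\le\gamma\lambda(1+\zeta)\bar Y_x\le\zeta$.

Fix a token $x_0$ and average (6) over all other offsets. The factor belonging to $x_0$ is at most $e^\zeta<2$, so
$$\mathbb E[e^{\gamma\lambda V_t}\mid h(x_0)]\le2\exp\big(\gamma\lambda(1+\zeta)^2v_0\big).$$
Markov's inequality yields
$$\Pr(V_t>v\mid h(x_0))\le2e^{-c/\eta^2},\qquad c=\gamma\zeta\big(v-(1+\zeta)^2v_0\big)>0 .$$
The window of $x_0$ wraps with probability at most $D/m$. A union bound over its $D$ cells, or over the at most $2m$ cells of the unrolled array, proves part 2. ∎

#### Proof of Theorem 2

Here $r_x=1/2+O(1/D)$. A cell read by $k$ coordinates, with masks $g_1,\dots,g_k$, contributes at most $\max_l|\sum_{i\le k}g_i[l]|$ to the sum of all table entries. By the central limit theorem and uniform integrability, this maximum has mean at most $(1+\varepsilon/8)\mu_q\sqrt k+C_1$ for all $k$, where $C_1=C_1(q,\varepsilon)$.

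The values of $k$ sum to $ND$ over the cells. By Cauchy–Schwarz,
$$\mathbb E\sum_{x,j}\mathbf E(x)[j]\le(1+\varepsilon/8)\mu_q\sqrt{mND}+C_1m .$$
We have $\mu_q^2m\le2(1-\varepsilon)R=(1-\varepsilon)N(1+O(1/D))$. So the right side is at most $(1-\varepsilon/4)N\sqrt D$ for large $D$.

On the other hand, $\mathbb E\sum_{x,j}\Theta(x)[j]=N\sqrt D$. Each disagreement accounts for at most $2$ of the difference, which gives the bound. ∎

### 7.3 Analysis 2: model quality

#### Proof of Corollary 3

Fix a sample $z$. Its $F$ windows are pairwise disjoint except with probability at most $F^2D/m$. This event depends only on the offsets, so part 1 of Theorem 1 gives
$$\mathbb E\,\ell(z;\Theta)\le\mathbb E_{\otimes Q_x}\ell(z;\theta)+F^2D/m. \tag{7}$$
By (2), replacing $\Theta$ with $\mathbf E$ costs at most $F(D/m+2/D)$ for unserved tokens. It costs at most $C_{q,\varepsilon}\Lambda\sqrt{\ln D/D}\,\sum_fr_{x_f}$ for wrong coordinates. Average over $z$. ∎

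#### Proof of Theorem 4

Part 2 is a union bound over the $2^B$ memory contents. We prove part 1.

**Step 1: independent targets.** Let $\theta$ be uniform on $\{L\le\ell_0\}$. Draw independent tuples $X^1,X^2,\dots$ and $x=(x_1,\dots,x_F)$ from $\prod_fp_f$. Let $O_j$ consist of $X^1,\dots,X^j$ and the rows of $\theta$ at their tokens. Define the conditional entropies
$$H_{j,f}=H(\theta_{x_f}\mid x_f,O_j)\in[0,D\ln2].$$

Consider the joint law of $(\theta_{x_1},\dots,\theta_{x_F})$ given $(x,O_j)$. Let $I_j$ be its expected divergence from the product of its marginals. By the chain rule,
$$I_j=\sum_f\big[H_{j,f}-H(\theta_{x_f}\mid x,O_j,\theta_{x_1},\dots,\theta_{x_{f-1}})\big]\le\sum_f\big[H_{j,f}-H_{j+1,f}\big].$$
The inequality holds because $(x_1,\dots,x_{f-1})$ is independent of $x_f$ and is distributed as part of $X^{j+1}$. Take $k=\lceil8KFD/\varepsilon^2\rceil$. The sum over $j<k$ telescopes, so some $j<k$ has $I_j\le FD/k$.

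Let $\delta(x,O_j)$ be the total variation distance between the same two laws, and put $\bar\delta=\sum_xP(x)\delta(x,O_j)$. Cauchy–Schwarz and Pinsker's inequality give
$$\mathbb E\bar\delta\le\sqrt{KI_j/2}\le\varepsilon/4 .$$
So $\bar\delta\le\varepsilon/2$ with probability at least $1/2$. At most $kFD$ bits are revealed. Hence, with probability at least $3/4$, the revealed pattern has probability at least $2^{-kFD-2}$ given $X^1,\dots,X^j$. Fix a value of $O_j$ with both properties.

The conditional law $Q$ of $\theta$ is uniform on a subset of $\{L\le\ell_0\}$ whose density is at least $e^{-R_0}2^{-kFD-2}$. Let $Q_x$ be its row marginals. Subadditivity of entropy and the definition of $\bar\delta$ give
$$\sum_xr_x\le R_0+(kFD+2)\ln2,\qquad\mathbb E_{\otimes Q_x}L\le\ell_0+\varepsilon/2. \tag{8}$$

**Step 2: majority removes the wrong coordinates.** Lift $Q_x$ to $\{\pm1\}^{TD}$ as follows. Draw a string from $Q_x$, and replace each of its signs by a uniform group of $T$ signs with that majority. The lifted target has the same cost $r_x\le D\ln2$. By symmetry, the absolute value of each group sum has the same law as under the uniform distribution.

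For large enough $C$, (8) allows us to apply Theorem 1 to the lifted targets, with window length $TD$. By (2) and Markov's inequality, the probability that a token is served and has at least $T^{1/4}$ wrong coordinates is $O(D\sqrt{\ln(TD)}/T^{1/4})$. The probability that some group sum of its reference sample has absolute value at most $2T^{1/4}$ is $O(D/T^{1/4})$.

If the token is served and neither event occurs, its embedding and its reference sample have the same majorities. Choose $T$ so that the majorities differ with probability at most $TD/m+\varepsilon/(4F)$. As in (7), the expected loss is then at most
$$\ell_0+\frac\varepsilon2+\frac\varepsilon4+\frac{(F+F^2)TD}{m}.$$
Since $m\ge C$, this is at most $\ell_0+\varepsilon$ for large enough $C$. ∎

### 7.4 Analysis 3: comparison with feature hashing

We prove the four parts of Theorem 5.

**Part 1.** Put $\eta=D^{-1/5}$ and choose
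$$Q_x(\theta)\propto\exp\Big(-\eta\Big(\Big|\sum_j\theta_j-y_x\Big|-\frac{\kappa\sqrt D}2\Big)_+\Big).$$
One flip changes this weight by a factor of at most $e^{2\eta}$, so $Q_x$ is $\eta$-smooth.

The weight is at most $1$. By the central limit theorem, for large $D$ it equals $1$ on a set of density at least $\kappa/4.5$. So the density of $Q_x$ with respect to the uniform distribution is at most $4.5/\kappa$, and $r_x\le\ln(4.5/\kappa)$. A sample from $Q_x$ violates its constraint with probability at most
$$(4.5/\kappa)\,e^{-\kappa D^{3/10}/2}=o(1/N).$$

Theorem 1 applies with some $\varepsilon=\varepsilon(\kappa)>0$. By Step 4 of its proof, an overloaded cell occurs with probability at most $4me^{-cD^{2/5}}=o(1)$. So, with probability $1-o(1)$, every non-wrapping token reads its reference sample and is satisfied.

The conditional biases depend only on $j$ and on the integer $\sum_{i<j}\theta_i-y_x$. One backward recursion tabulates them in $O(D^2)=o(ND)$ operations.

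**Part 2.** Put $\tau=(512\kappa)^2\le1/4$, and suppose $m\le N/(2\tau)$. Given a set of $\lceil\tau m\rceil$ cells, call a token *poor* if fewer than $\tau D/2$ of its coordinates read that set. By the Chernoff bound this has probability at most $e^{-\tau D/8}$. So the probability that some such set has at least $N/4$ poor tokens is at most
$$2^{m+N}e^{-\tau DN/32}=o(1).$$

Take the set to be the last $\lceil\tau m\rceil$ cells in the encoder's order. Condition on the addresses, the encoder's coins, and the signs attached to earlier cells. This fixes the contents of the earlier cells.

Fix any contents of the last cells. The tokens are now independent. Every atom of a sum of $n'$ uniform signs has mass at most $1/\sqrt{n'}$. So a token that is not poor is satisfied with probability at most
$$\frac{\kappa\sqrt D+1}{\sqrt{\tau D/2}}\le\frac{2\kappa}{\sqrt\tau}=2^{-8}.$$
Success requires at least $N/4$ such tokens to be satisfied, which has probability at most $2^N2^{-2N}$. A union bound over the at most $2^{N/2+1}$ contents of the last cells completes the proof.

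**Part 3.** We use the overlap gap method of [14], with overlap concentration as in [21]. Keep $\tau$, put $k=\lceil1/\tau\rceil$, and suppose $\tau m\ln(2e/\tau)\le N/2$. Assume that, along a subsequence, a stable encoder succeeds with probability at least $p>0$.

List the $ND$ coordinates token by token. Form $k$ instances that share the addresses and signs of the first $s$ coordinates and are otherwise independent. Let $\rho_{ab}=\langle\mathcal M^a,\mathcal M^b\rangle/m$ be the overlaps of the outputs, and let $\chi(s)=\mathbb E\rho_{12}$.

Stability gives $|\chi(s+1)-\chi(s)|=o(1)$. By the Efron–Stein inequality it also gives $\operatorname{Var}\rho_{12}=o(1)$, uniformly in $s$. Since $\chi(ND)=1$, one of two cases holds.

- If $\chi(0)\ge1-\tau$, take $s=0$. With probability $1-o(1)$, all overlaps are at least $1-2\tau$.
- Otherwise take $s$ with $\chi(s)=1-\tau+o(1)$. With probability $1-o(1)$, all $\rho_{ab}$ with $a\ne b$ are within $\tau/(2k)$ of $1-\tau$.

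The instances are conditionally independent and identically distributed, so all $k$ runs succeed with probability at least $p^k$. We show that successful tuples with these overlaps exist only with probability $o(1)$.

Each array in such a tuple is within Hamming distance $\tau m$ of the first. So the number of tuples is at most
$$2^m(e/\tau)^{k\tau m}\le(2e/\tau)^{k\tau m}\le e^{kN/2}.$$

Fix one tuple. The tokens are independent, and all but at most one are either fully shared or fully unshared. For such a token, the vector of its $k$ sums is a sum of $D$ independent, identically distributed, centered vectors in $\{\pm1\}^k$. Their covariance is the identity for an unshared token. It is $(\rho_{ab})$ for a shared token, which occurs only in the second case. Either way, its least eigenvalue is at least $\tau/2$.

By the multivariate Berry–Esseen theorem, the token is satisfied in every instance of a given nonempty set $J$ with probability at most
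$$(2\kappa/\sqrt{\pi\tau})^{|J|}+o(1)\le2^{-8|J|}.$$
Success in all instances requires at least $kN/2-k$ satisfied token–instance pairs among these tokens. For large $N$, this has probability at most
$$2^{kN}\,2^{-8(kN/2-k)}\le2^{-kN}.$$
Since $e^{kN/2}2^{-kN}\to0$, we have a contradiction.

**Part 4.** For a fixed array in either scheme, the tokens are independent, and each is satisfied with probability at most $0.9\kappa$ for large $D$. A union bound over the arrays proves the second claim.

For the first claim we use the second moment method, as in [12]. Let $p\ge\kappa/2$ be the probability that a fixed array satisfies a token. Two arrays with overlap $\rho$ give that token two $\rho$-correlated uniform strings. The constraint is even, so its Fourier expansion shows that both arrays satisfy it with probability
$$G(\rho)=p^2+\sum_{i\ge1}W_{2i}\,\rho^{2i},\qquad W_{2i}\ge0 .$$

The central limit theorem gives $G(1/2)\le2p^2$ for large $D$. Hence $G(\rho)\le p^2(1+4\rho^2)$ for $|\rho|\le1/2$. For all $\rho$ we have $G(\rho)\le p$.

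Let $Z$ count the arrays that satisfy every token, and let $\rho$ be the overlap of two uniform arrays. For $m\ge8N\ln(2/\kappa)$,
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\mathbb E\,e^{4N\rho^2}+2e^{-m/8}p^{-N}\le\Big(1-\frac{8N}{m}\Big)^{-1/2}+2\le4 .$$
Therefore $\Pr(Z>0)\ge1/4$. ∎
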